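# Exact rates of convergence to complete information in low-cost ergodic sediment replenishment with scheduled observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sediment placed below a dam is washed away by a random flow, and the manager learns what is left only at isolated visits. We study the long-run average cost when each visit is scheduled at the previous one and there are on average at most $\lambda$ visits per unit time. Observations are exact and replenishment is immediate. Our low-cost condition is that a full refill costs less than the depletion penalty for a period as long as the shortest lifetime of a refill. Suppose that this holds and that the flow is an irreducible finite Markov chain with a non-constant transport rate. Then the smallest excess over the complete-information cost lies between two constant multiples of $e^{-\lambda/\kappa}$. The constant $\kappa$ is an explicit combination of logarithmic means, weighted by distances in the switching graph. For the same chains, every schedule independent of the flow loses at least order $1/\lambda$. If the low-cost inequality is strictly reversed and replenishment remains worthwhile, no schedule converges faster than polynomially. We also treat a flow given by a reflected diffusion on an interval, with a positive transport rate of positive derivative. Under the low-cost condition the excess is then doubly exponentially small, and we find its exact exponent.

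## 1. Introduction

### 1.1 Problem background

A dam cuts off the sediment supply of the reach below it, and one remedy is to bring sediment from elsewhere. Yoshioka (2020) modeled this as an impulse control problem. The storage decreases at a rate set by a Markov chain of flow regimes, depletion is penalized, and the manager can observe and refill only at the jump times of a Poisson process.

That paper treats the complete-information limit only for a single regime, and leaves open whether non-Poisson observations can be handled. It also reports that the observation intensity had not been decided for the river under study. These points lead to one question: how often, and when, must a river be observed in order to manage it almost as well as under continuous observation?

### 1.2 Mathematical background

Control at Poisson times was studied by Wang (2001). Yoshioka et al. (2020) analyzed ergodic sediment replenishment with Poisson observations and Lévy floods. The closest model to ours is that of Yoshioka and Tsujimura (2021), in which each visit selects the Erlang law of the next waiting time. They analyzed the optimality equation, and their computations favor state-dependent observation. Observation times are also optimized in quickest detection (Bayraktar and Kravitz, 2012) and in Markov decision processes (Reisinger and Tam, 2022). In maintenance theory, the same storage dynamics describe wear in a random environment under periodic inspection (Flory et al., 2015).

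Sharp convergence rates are known for prescribed observation times. For example, Dupuis and Wang (2005) showed that stopping a diffusion on a grid loses an amount proportional to the mesh. For optimized times, Bartroff (2006) balanced overshoot against the number of stages for a drifted Brownian motion and a distant boundary. We know of no earlier rate for optimized observation of a regime-switching or integrated-diffusion storage.

Three existing ideas are related to our arguments. Advancing by a distance divided by a speed bound is the principle of sphere tracing (Hart, 1996). Describing a schedule by a density of inspections is due to Keller (1974). A $\log\log$ complexity occurs in average-case zero finding (Novak et al., 1995), where the function can be evaluated on both sides of the zero. In our problem time runs forward, and passing the zero is penalized.

### 1.3 Our contribution

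Let $c$ and $d$ be the proportional and fixed replenishment costs, and $S^*$ the largest transport rate. We prove the following for the excess of the ergodic cost over its complete-information value, under the assumptions of Section 2.

| Flow | Costs | Observation times | Smallest excess | Result |
|---|---|---|---|---|
| Markov chain | $(c+d)S^*<1$ | scheduled | $\asymp e^{-\lambda/\kappa}$ | Theorem 1 |
| Reflected diffusion | $(c+d)S^*<1$ | scheduled | $\exp(-e^{(1+o(1))\lambda/\kappa_D})$ | Theorem 2 |
| Markov chain | $(c+d)S^*<1$ | independent of the flow | $\asymp 1/\lambda$ | Proposition 7 |
| Markov chain, $I$ regimes | $(c+d)S^*>1$, replenishment worthwhile | scheduled | $\gtrsim\lambda^{1-I}$ | Proposition 8 |

Both $\kappa$ and $\kappa_D$ are explicit and independent of the costs. The lower bounds cover randomized and history-dependent policies. The upper bounds come from explicit rules that use only the latest observation.

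### 1.4 Organization of this paper

Section 2 sets up the model, and Section 3 contains the results and proofs. Section 4 gives examples. Section 5 states what remains open.

## 2. Mathematical model

### 2.1 Un-controlled dynamics

The flow is a Markov process $\alpha$ on a set $M$, with a fixed initial state. The transport rate is a function $S:M\to[0,\infty)$. We consider two cases.

**(MC)** The set $M$ has $I$ elements, and $\alpha$ is an irreducible continuous-time chain with generator $Q$. The rates $S_i=S(i)$ are not all equal, and some may vanish.

**(DF)** $M=[0,1]$, and $\alpha$ solves $\mathrm d\alpha_t=\mu(\alpha_t)\mathrm dt+\varsigma\,\mathrm dB_t$ with reflection at both ends. Here $\mu$ is Lipschitz, $\varsigma>0$ is constant, and $B$ is a Brownian motion. The function $S$ is $C^1$, with $S>0$ and $S'>0$ on $[0,1]$.

Let $p$ be the stationary law of $\alpha$, and set
$$S^*=\max S,\qquad \bar S=\int S\,\mathrm dp,\qquad X_t=\int_0^tS(\alpha_s)\,\mathrm ds .$$
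Then $X_T/T\to\bar S>0$ almost surely and in mean. Let $(\mathcal G_t)$ be the usual filtration generated by $\alpha$ and an independent uniform variable $U$. The variable $U$ is known at time $0$ and serves for randomization.

We write $\chi$ for an indicator and $\|\cdot\|$ for the supremum norm. Constants $C>0$ may change from line to line. They depend only on the model and on any subscripts.

### 2.2 Controlled dynamics

A *policy* consists of finite stopping times $0=\tau_0<\tau_1<\cdots\to\infty$ and $\mathcal G_{\tau_n}$-measurable amounts $\eta_n\in\{0,1-Y_{\tau_n}\}$. The storage starts from $Y_0=1$ and satisfies
$$Y_t=\big(Y_{\tau_n}+\eta_n-(X_t-X_{\tau_n})\big)^+,\qquad \tau_n<t\le\tau_{n+1}. \tag{1}$$
We call $(\tau_n,\tau_{n+1}]$ a *step*. The mass balance reads
$$Y_T=1-X_T+\int_0^TS(\alpha_t)\chi_{\{Y_t=0\}}\mathrm dt+\sum_{\tau_n<T}\eta_n. \tag{2}$$

General policies represent complete information. A policy is *scheduled* if every $\tau_{n+1}$ is $\mathcal G_{\tau_n}$-measurable. It is *exogenous* if all the $\tau_n$ are functions of $U$. Poisson and periodic observations are exogenous.

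*Remark 1.* A scheduled policy may use the whole past flow record at each visit. The scheduled policies that we construct use only $(\alpha_{\tau_n},Y_{\tau_n})$. Our results therefore also hold when a visit reveals only this pair, as in Yoshioka (2020).

### 2.3 Performance index and value function

For $c,d>0$, the cost up to time $T$ is
$$K_T=Z_T+\sum_{\tau_n<T}\big(c\eta_n+d\chi_{\{\eta_n>0\}}\big),\qquad Z_T=\int_0^T\chi_{\{Y_t=0\}}\mathrm dt. \tag{3}$$
With $N_T=\#\{n:\tau_n<T\}$, the ergodic cost and the observation intensity are
$$\phi=\limsup_{T\to\infty}\frac{\mathbb EK_T}{T},\qquad \Lambda=\limsup_{T\to\infty}\frac{\mathbb EN_T}{T}. \tag{4}$$
Let $u_\infty$ be the infimum of $\phi$ over all policies. Our object is
$$R(\lambda)=\inf\{\phi:\text{ scheduled policies with }\Lambda\le\lambda\}-u_\infty. \tag{5}$$
The *low-cost condition* is
$$(c+d)S^*<1. \tag{H}$$
For a single regime, this is the condition in Proposition 3 of Yoshioka (2020).

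## 3. Mathematical analysis

### 3.1 Complete information case

A policy loses by refilling too late or too early. We measure both errors by the *waste*
$$W_T=Z_T+\sum_{\tau_n<T,\ \eta_n>0}Y_{\tau_n},\qquad w=\limsup_{T\to\infty}\frac{\mathbb EW_T}{T}.$$

***Proposition 1***

*Assume (MC) or (DF). Every policy satisfies*
$$K_T=(c+d)(X_T+Y_T-1)+\int_0^T\big(1-(c+d)S(\alpha_t)\big)\chi_{\{Y_t=0\}}\mathrm dt+d\sum_{\tau_n<T,\ \eta_n>0}Y_{\tau_n}. \tag{6}$$
*The number of replenishments before $T$ differs from $X_T$ by at most $C(1+W_T)$. Under (H), we have $u_\infty=(c+d)\bar S$ and*
$$C^{-1}w\le\phi-u_\infty\le Cw. \tag{7}$$

**(Proof of Proposition 1)**

At a replenishment, $1=\eta_n+Y_{\tau_n}$, so $c\eta_n+d=(c+d)\eta_n+dY_{\tau_n}$. Summing these two identities and using (2) proves the first two claims. Under (H), the last two terms of (6) add up to a quantity between $C^{-1}W_T$ and $CW_T$. Refilling exactly when the storage reaches $0$ gives $W_T=0$. ∎

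*Remark 2.* Thus the threshold $0$ is optimal under complete information. This agrees with the limit $\lambda\to\infty$ of equation (49) of Yoshioka (2020). The positive threshold in equation (57) there is instead the limit of (49) as $\lambda\to0$.

### 3.2 Regime-switching flow

#### 3.2.1 Main result

For $0<s<v$, let
$$\ell(s,v)=\frac{s}{\log\big(v/(v-s)\big)}, \tag{8}$$
and set $\ell(0,v)=v$ and $\ell(v,v)=0$. This is the logarithmic mean of $v$ and $v-s$. It is nondecreasing in $v$ and at most $v$. It also satisfies
$$\int_0^{y/v}\frac{\ell(s,v)}{y-st}\,\mathrm dt=1\qquad(0\le s<v,\ y>0). \tag{9}$$

Let $S_i^{(k)}$ be the largest transport rate that can be reached from regime $i$ in at most $k$ switches. Set $\ell_i^{(k)}=\ell(S_i,S_i^{(k)})$ and
$$\kappa=\sum_{i\in M}p_i\sum_{k=1}^\infty\frac{\ell_i^{(k)}}{(k+1)(k+2)}. \tag{10}$$
Since $S$ is not constant, $0<\kappa<\infty$.

***Theorem 1***

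*Assume (MC) and (H). For all sufficiently large $\lambda$,*
$$C^{-1}e^{-\lambda/\kappa}\le R(\lambda)\le Ce^{-\lambda/\kappa}. \tag{11}$$

The weights in (10) arise as follows. At storage $y$, overlooking a flood that is $k$ switches away costs about $y^{k+1}$. For a target accuracy $\varepsilon$, such a flood matters only while $y>\varepsilon^{1/(k+1)}$. We therefore put $m=I-1$ and
$$r_0=0,\qquad r_k=\varepsilon^{1/(k+1)}\quad(1\le k\le m),\qquad r_{m+1}=1 .$$
Because $S_i^{(k)}=S^*$ for $k\ge m$, we have
$$\sum_ip_i\sum_{k=1}^m\ell_i^{(k)}\log\frac{r_{k+1}}{r_k}=\kappa\log\frac1\varepsilon. \tag{12}$$
Fix $\theta\in(0,1)$ such that $1-S_i/S_j\ge\theta$ whenever $S_j>S_i$, and let $\bar\nu=\max_i|Q_{ii}|$.

#### 3.2.2 Time averages

We first show that small waste forces the state to be distributed almost as $p_i\,\mathrm dy$, even close to depletion. Write $\langle f\rangle=\sum_ip_i\int_0^1f(i,y)\,\mathrm dy$.

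***Proposition 2***

*Assume (MC). Let $f\ge0$ be a bounded Borel function on $M\times[0,1]$ that vanishes at $y=0$ and $y=1$. Every policy satisfies*
$$-C\|f/y\|\,(1+\mathbb EW_T)\le\mathbb E\int_0^Tf(\alpha_t,Y_t)\,\mathrm dt-T\langle f\rangle\le C\|f\|\,(1+\mathbb EW_T). \tag{13}$$

**(Proof of Proposition 2)**

Put $\tilde f=f-\langle f\rangle$. We solve the Poisson equation
$$-S_i\psi_i'(y)+(Q\psi(y))_i=-\tilde f(i,y). \tag{14}$$
Use the block indices $+$ and $0$ for regimes with $S_i>0$ and $S_i=0$. The second block may be empty. By irreducibility, $G=(-Q_{00})^{-1}$ exists and has nonnegative entries.

The rows of block $0$ give $\psi_0=G(Q_{0+}\psi_++\tilde f_0)$. The other rows become $\psi_+'=A\psi_++b$, where
$$A=\operatorname{diag}(S_+)^{-1}(Q_{++}+Q_{+0}GQ_{0+}),\qquad b=\operatorname{diag}(S_+)^{-1}(\tilde f_++Q_{+0}G\tilde f_0).$$
The matrix $A$ is an irreducible generator. From $pQ=0$ we get $p_0=p_+Q_{+0}G$. Hence the row vector $\pi=(p_iS_i)_{S_i>0}$ satisfies $\pi A=0$ and $\pi\int_0^1b\,\mathrm dy=0$.

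Since $e^A$ is a positive stochastic matrix, the range of $\mathrm{Id}-e^A$ is $\{z:\pi z=0\}$. This range contains $\int_0^1e^{(1-y)A}b(y)\,\mathrm dy$. So there is a solution with $\psi_+(0)=\psi_+(1)$ and $\|\psi\|+\|\psi_+'\|\le C\|f\|$.

Each $\psi_i$ is now a $C\|f\|$-Lipschitz function with equal end values, plus the term $(Gf_0)_i$ if $S_i=0$. That term lies between $0$ and $C\|f/y\|y$ and vanishes at $y=1$. Therefore
$$-C\|f/y\|\,y\le\psi_i(1)-\psi_i(y)\le C\|f\|\,y .$$

Apply Dynkin's formula to $\psi_{\alpha_t}(Y_t)$. If $S_i>0$, the storage moves at a nonzero speed until depletion, so (14) is needed only for almost every $y$. If $S_i=0$, the storage does not move and (14) holds pointwise. During depletion the drift is bounded by $C\|f\|$. We obtain
$$\mathbb E\int_0^T\tilde f(\alpha_t,Y_t)\,\mathrm dt=\mathbb E\sum_{\tau_n<T,\ \eta_n>0}\big(\psi_{\alpha_{\tau_n}}(1)-\psi_{\alpha_{\tau_n}}(Y_{\tau_n})\big)+O\big(\|f\|(1+\mathbb EZ_T)\big),$$
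and (13) follows. ∎

#### 3.2.3 An explicit policy

For $0<y\le1$, let $k(y)$ be the index $k$ with $r_k<y\le r_{k+1}$. For $y>1$, set $k(y)=m$.

At each visit, replenish if and only if the storage is empty. Let $(i,y)$ be the state after this decision, and put $k=k(y)$ and $v=S_i^{(k)}$. Return after the time
$$h=\begin{cases}y/v&(v>0),\\ r_{k+1}&(v=0).\end{cases} \tag{15}$$

***Proposition 3***

*Assume (MC). For small $\varepsilon$, the policy (15) satisfies $w\le C\varepsilon$ and $\Lambda\le\kappa\log(1/\varepsilon)+C$.*

**(Proof of Proposition 3)**

Expectations over one step are conditional on its start. We always have $h\le Cr_{k+1}\le C$. Hence a step contains no switch with probability at least $\max\{C^{-1},1-\bar\nu h\}$. In that event, $0<Y_t\le y$ in the interior of the step.

*Steps with $v=S_i>0$.* Such a step ends in a replenishment if it contains no switch. There are at most $S^*t$ replenishments up to time $t$. So the expected number of these steps starting before $T$ is at most $C(1+T)$. All other steps last at least $r_1/C$, and hence $\tau_n\to\infty$.

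*Waste.* Here $W_T=Z_T$, so $w\le1$. Define
$$g(y)=\sum_{k=1}^m r_k^{-1}\chi_{\{0<y\le r_k\}},$$
so that $\langle g\rangle=m$ and $\|g\|\le m\varepsilon^{-1/2}$. A step with $k=m$ spends no time at $0$. A step with $k<m$ can do so only if it contains at least $k+1$ switches. Since $r_{k+1}^{k+2}=\varepsilon$, its expected depletion time is at most
$$h(\bar\nu h)^{k+1}\le C\varepsilon\,\frac h{r_{k+1}}\le C\varepsilon\,\mathbb E\int_{\rm step}g(Y_t)\,\mathrm dt. \tag{16}$$
Summing over steps and using (13) gives $w\le C\varepsilon(1+\varepsilon^{-1/2}w)$. Thus $w\le C\varepsilon$ for small $\varepsilon$. By (13) again, the long-run mean of $g(Y_t)$ is at most $C$.

*Steps with $v=0$.* Here $k<m$ and $1=h/r_{k+1}\le C\,\mathbb E\int_{\rm step}g(Y_t)\,\mathrm dt$. These steps therefore have intensity at most $C$.

*Steps with $v>S_i$.* Those with $y=1$ last $1/S^*$, so they have intensity at most $S^*$. For the others, define
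$$f^+(i,z)=\ell_i^{(k(z/\theta))}/z\qquad(0<z<1),$$
with $f^+=0$ at both ends. Since $\ell_i^{(0)}=0$, we have $\|f^+\|\le C\varepsilon^{-1/2}$. By (12), $\langle f^+\rangle\le\kappa\log(1/\varepsilon)+C$.

If there is no switch, then $Y_t\ge\theta y$ throughout the step, so $f^+(i,Y_t)\ge\ell_i^{(k)}/Y_t$. By (9),
$$1\le\mathbb E\int_{\rm step}f^+(\alpha_t,Y_t)\,\mathrm dt+\bar\nu h .$$
By (13), these steps have intensity at most $\langle f^+\rangle+C\varepsilon^{-1/2}w+\bar\nu$. Adding the intensities completes the proof. ∎

#### 3.2.4 Lower bound for all scheduled policies

***Proposition 4***

*Assume (MC). For all sufficiently small $\varepsilon$, every scheduled policy satisfies*
$$\kappa\log(1/\varepsilon)\le\Lambda+C+Cw/\varepsilon. \tag{17}$$

**(Proof of Proposition 4)**

*The cost of a long wait.* For a state $(i,y)$ and a waiting time $0<h\le1$, define
$$\xi(i,y,h)=\max_{1\le k\le m}\frac{(S_i^{(k)}h-y)^+}{r_k}.$$
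We claim that
$$\mathbb E^i\int_0^h\chi_{\{X_t\ge y\}}\,\mathrm dt\ge C^{-1}\varepsilon\,\xi^2\qquad\text{if }\xi>1. \tag{18}$$
Let $k$ attain the maximum. Put $v=S_i^{(k)}$ and $a=h-y/v=\xi r_k/v\in(0,1]$. With probability at least $C^{-1}a^k$, the chain reaches a regime of rate $v$ by time $a/2$ and stays there until time $h$. Then $X_t\ge y$ on $[h-a/2,h]$. The left side of (18) is therefore at least $C^{-1}(\xi r_k)^{k+1}=C^{-1}\varepsilon\xi^{k+1}$. This proves the claim.

*A density of necessary observations.* For $1\le k\le m$, call $(2r_k/\theta,\,r_{k+1})$ the $k$th band. Define $f^-(i,z)=\ell_i^{(k)}/(z+r_k)$ on the $k$th band, and $f^-=0$ elsewhere. Then
$$\langle f^-\rangle\ge\kappa\log(1/\varepsilon)-C,\qquad \|f^-/y\|\le C/\varepsilon .$$
We claim that
$$\int_0^hf^-\big(i,(y-S_it)^+\big)\,\mathrm dt\le1+C\xi\chi_{\{\xi>1\}}. \tag{19}$$

Suppose first that $\xi\le1$. The integral vanishes if $y\le2r_1/\theta$. Otherwise, take the largest $k\le m$ with $y>2r_k/\theta$, and put $v=S_i^{(k)}$. The path meets no band above the $k$th. If $v=S_i$, then $\ell_i^{(l)}=0$ for all $l\le k$, and the integral again vanishes. If $v>S_i$, then $h\le(y+r_k)/v$, and hence
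$$y-S_it+r_k\ge\theta(y+r_k)>2r_k\qquad(t\le h).$$
So the path stays above $r_k$ and meets no lower band. Identity (9), with $y+r_k$ in place of $y$, bounds the integral by $1$.

Suppose next that $\xi>1$. If the integrand is nonzero at a point $z=y-S_it$ of the $k$th band, then $v=S_i^{(k)}>S_i$ and
$$(v-S_i)h\le z+\xi r_k\le\xi(z+r_k).$$
The integrand is thus at most $C\xi/h$. This proves (19).

*Summation.* Add visits without replenishment at the integer times. The policy remains scheduled, $\Lambda$ increases by at most $1$, and every step has length $h\le1$.

Fix a step $(\tau_n,\tau_{n+1}]$ and let $Z'$ be its depletion time. Put $\sigma_0=\tau_n$, and let $\sigma_1<\sigma_2<\cdots$ be the subsequent switching times. Let $J$ be the number of these switches before $\tau_{n+1}$. For $j\le J$, set $\xi_j=\xi(\alpha_{\sigma_j},Y_{\sigma_j+},\tau_{n+1}-\sigma_j)$ if this number exceeds $1$. In all other cases set $\xi_j=0$.

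The date $\tau_{n+1}$ is known at time $\sigma_j$. The strong Markov property and (18) therefore give
$$\varepsilon\xi_j^2\le C\,\mathbb E[Z'\mid\mathcal G_{\sigma_j}].$$
Apply (19) to each of the $J+1$ intervals of constant regime. Using $\xi_0\le\xi_0^2$ and $\xi_j\le j^2+j^{-2}\xi_j^2$ for $j\ge1$, we get
$$\int_{\rm step}f^-(\alpha_t,Y_t)\,\mathrm dt\le1+CJ^3+C\xi_0^2+C\sum_{j\ge1}j^{-2}\xi_j^2 .$$
Given $\mathcal G_{\tau_n}$, the count $J$ is dominated by a Poisson variable of mean $\bar\nu h$. The right side thus has conditional mean at most $1+Ch+C\varepsilon^{-1}\mathbb E[Z'\mid\mathcal G_{\tau_n}]$. Summing over the steps before an integer time $T$ yields
$$\mathbb E\int_0^Tf^-(\alpha_t,Y_t)\,\mathrm dt\le\mathbb EN_T+CT+C\varepsilon^{-1}\mathbb EZ_T .$$
The left inequality of (13) now gives (17). ∎

**(Proof of Theorem 1)**

Let $C_0$ exceed the constants in Propositions 3 and 4. Choose $\varepsilon$ with $\kappa\log(1/\varepsilon)=\lambda-C_0$. The policy (15) then has $\Lambda\le\lambda$ and $w\le Ce^{-\lambda/\kappa}$.

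Next choose $\varepsilon$ with $\kappa\log(1/\varepsilon)=\lambda+C_0+1$. By (17), every scheduled policy with $\Lambda\le\lambda$ has $w\ge\varepsilon/C_0\ge C^{-1}e^{-\lambda/\kappa}$. Both bounds pass to $R(\lambda)$ by (7). ∎

*Remark 3.* For a given $\varepsilon$, the rule (15) uses only the transport rates and the list of possible switches. It needs neither the costs nor the values of the switching rates.

### 3.3 Diffusive flow

#### 3.3.1 Main result

A continuous flow can be extrapolated over short times, and this changes the form of the rate.

***Theorem 2***

*Assume (DF) and (H). Then $R(\lambda)>0$, and*
$$\lim_{\lambda\to\infty}\frac1\lambda\log\log\frac1{R(\lambda)}=\frac1{\kappa_D},\qquad \kappa_D=\int_0^1\ell\big(S(x),S^*\big)\,p(\mathrm dx)+\frac{\bar S}{\log(3/2)}. \tag{20}$$

The two terms correspond to two phases at the target accuracy $e^{-L}$. While $y\gg1/L$, a rapid rise of the flow to its maximum is too likely to ignore, and the observed storage levels decrease geometrically. Once $y\ll1/L$, each visit takes the storage from $y$ to roughly $y^{3/2}$. Each phase needs of order $\log L$ visits.

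#### 3.3.2 Replenishment cycles

Write $S_*=S(0)$. We use two standard estimates. First, the oscillation of a reflected path is at most that of its driving path. Hence
$$\mathbb P^x\Big(\sup_{t\le h}|\alpha_t-x|\ge a\Big)\le Ce^{-a^2/(Ch)}\qquad(a>0,\ 0<h\le1/S_*). \tag{21}$$

Second, fix $\beta\in(0,1)$. Let $h$ be small enough in terms of $\beta$, and let $\sqrt h\le a\le1-x$. With $\varphi(t)=a\min\{t/(\beta h),1\}$,
$$\mathbb P^x\Big(\sup_{t\le h}|\alpha_t-x-\varphi(t)|\le\beta a\Big)\ge e^{-C_\beta a^2/h}. \tag{22}$$
Indeed, the reflection map on $[0,1]$ is Lipschitz in the supremum norm (Kruk et al., 2007), and it fixes the path $x+\varphi$. The drift contributes at most $Ch\le Ca\sqrt h$. So the event in (22) contains $\{\sup_{t\le h}|\varsigma B_t-\varphi(t)|\le\beta a/C\}$. By the Cameron–Martin formula and symmetry, this event has probability at least
$$e^{-a^2/(2\varsigma^2\beta h)}\,\mathbb P\Big(\sup_{t\le h}|\varsigma B_t|\le\beta a/C\Big).$$
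The last factor is at least $C_\beta^{-1}$, because $a\ge\sqrt h$.

The time-changed flow $\hat\alpha_s=\alpha_{X^{-1}(s)}$ is a regular reflected diffusion with invariant law $\hat p=Sp/\bar S$. Its time-one transition operator $\Pi$ has a continuous positive density on $[0,1]^2$ (Itô and McKean, 1965, Section 4.11). By Doeblin's condition, $\Pi$ is uniformly geometrically ergodic.

For a given policy, let $\rho_0=0$ and let $\rho_1<\rho_2<\cdots$ be the replenishment times. The $j$th *cycle* is $(\rho_j,\rho_{j+1}]$. Let $w_j$ be its depletion time plus $Y_{\rho_{j+1}}$, truncated at $1$, with $w_j=1$ if the cycle never ends. Then $\sum_{\rho_j<T}w_j\le1+W_T$. Define
$$x_j(y)=\hat\alpha_{X_{\rho_j}+1-y}\qquad(y\le1).$$
For $y\ge0$, this is the flow at the moment when the storage would reach $y$ without further replenishment. Given $\mathcal G_{\rho_j}$, the variable $x_j(0)$ has law $\Pi(\alpha_{\rho_j},\cdot)$. Also, by (21),
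$$\mathbb P\Big(\sup_{|y|\le\delta}|x_j(y)-x_j(0)|>\delta^{1/3}\ \Big|\ \mathcal G_{\rho_j}\Big)\le Ce^{-\delta^{-1/3}/C}\qquad(0<\delta\le1/2). \tag{23}$$

***Proposition 5***

*Assume (DF). For every continuous $f$ on $[0,1]$, every $\gamma>0$ and every policy,*
$$\limsup_{T\to\infty}\Big|\frac1T\,\mathbb E\sum_{\rho_j<T}f(\alpha_{\rho_j})-\int fS\,\mathrm dp\Big|\le\gamma+C_{f,\gamma}\,w .$$

**(Proof of Proposition 5)**

We may assume $w<\infty$. The function $\psi=\sum_{k\ge0}(\Pi^kf-\hat p(f))$ is continuous and satisfies $\psi-\Pi\psi=f-\hat p(f)$. Conditioning on $\mathcal G_{\rho_j}$ and shifting the index gives
$$\mathbb E\sum_{\rho_j<T}\big(f(\alpha_{\rho_j})-\hat p(f)\big)=\mathbb E\sum_{\rho_{j+1}<T}\big(\psi(\alpha_{\rho_{j+1}})-\psi(x_j(0))\big)+O(\|\psi\|).$$
If $w_j\le\delta/(1+S^*)$, then $\alpha_{\rho_{j+1}}=x_j(y)$ for some $|y|\le\delta$. The absolute value of the $j$th term on the right is therefore at most
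$$\sup_{|y|\le\delta}|\psi(x_j(y))-\psi(x_j(0))|+C\|\psi\|w_j/\delta .$$
By (23), the conditional mean of the supremum given $\mathcal G_{\rho_j}$ tends to $0$ uniformly as $\delta\to0$. By Proposition 1, the expected number of cycles starting before $T$ is $\bar ST+o(T)+O(1+\mathbb EW_T)$. Summing over these cycles and taking $\delta$ small proves the claim. ∎

Define
$$F(x)=\frac{\ell(S(x),S^*)}{S(x)}+\frac1{\log(3/2)} .$$
This function is continuous. By the invariance of $\hat p$, we have $\int(\Pi F)S\,\mathrm dp=\int FS\,\mathrm dp=\kappa_D$.

The next proposition shows how soon a visit is needed. For small $\beta\in(0,1/4)$, put
$$v_\beta=(1-2\beta)S(1-\beta),\qquad M_\beta=\{x:S(x)+2\beta<v_\beta\}\subset[0,1-\beta).$$
For $x\in M_\beta$ and $\exp(-L^{1-\beta})\le y\le L^{-\beta}$, define a deadline $h$ and a lower level $y'$ by
$$(h,y')=\begin{cases}\Big(\dfrac y{v_\beta},\ \ y\Big(1-\dfrac{S(x)+\beta}{v_\beta}\Big)\Big)&(y\ge L^{\beta-1}),\\[3mm] \Big(\dfrac{y(1-L^{1/4}y^{1/2})}{S(x)},\ \ y^{3/2}\Big)&(y<L^{\beta-1}).\end{cases} \tag{24}$$

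***Proposition 6***

*Assume (DF). If $\beta$ is small and $L$ is large enough in terms of $\beta$, then all such $(x,y)$ satisfy*
$$\mathbb E^x\int_0^h\chi_{\{X_t\ge y\}}\,\mathrm dt\ge e^{-L},\qquad \mathbb P^x(X_h\ge y-y')\le1/L .$$

**(Proof of Proposition 6)**

Let $y\ge L^{\beta-1}$, and apply (22) with $a=1-x\ge\beta$. With probability at least $\exp(-C_\beta L^{1-\beta})$, we have $\alpha_t\ge1-\beta$ on $[\beta h,h]$. In that event $X_t\ge y$ on $[(1-\beta)h,h]$, which gives the first bound. The event in the second bound is $X_h\ge h(S(x)+\beta)$. By (21), its probability is at most $C\exp(-\beta^2L^\beta/C)$.

Let $y<L^{\beta-1}$, and put $\zeta=L^{1/4}y^{1/2}\le L^{-1/8}$. Apply (22) with $a=6S(x)\zeta/\min S'$. For large $L$, we have $a\le\beta$, and $a^2/h$ is of order $L^{1/2}$. On the event in (22), for small $\beta$,
$$X_h-hS(x)\ge ha\big((1-\beta)^2\min S'-\beta^2\max S'\big)\ge3\zeta hS(x).$$
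Hence $X_h\ge y(1-\zeta)(1+3\zeta)\ge y(1+\zeta)$, and the depletion time is at least $y^{3/2}/S^*$. Its mean is therefore at least $C^{-1}\exp(-C_\beta L^{1/2}-\tfrac32L^{1-\beta})\ge e^{-L}$.

Finally, $X_h\ge y-y^{3/2}$ implies $X_h-hS(x)\ge y\zeta/2$. This requires a displacement of the flow by at least $\zeta/C$. By (21), its probability is at most $C\exp(-L^{1/2}/C)$. ∎

#### 3.3.3 Matching bounds

**(Proof of Theorem 2)**

Fix a small $\gamma>0$.

*Construction.* At each visit, replenish if and only if $Y\le e^{-L}$. From the resulting state $(x,y)$, wait for the time
$$h=\frac{y}{\min\{S^*,\ S(x)+b\sqrt{Ly}\}}. \tag{25}$$
Call a step *bad* if $|S(\alpha_t)-S(x)|$ exceeds $b\sqrt{Ly}$ during it. By (21), we can fix $b$ so that a step is bad with conditional probability at most $e^{-2L}$ for large $L$.

Every step multiplies the storage by at most $1-S_*/S^*$. So a cycle has at most $CL$ steps, and it contains a bad step with probability at most $CLe^{-2L}$. Only a bad step can spend time at $0$, and steps last at most $1/S_*$. Since cycles last at least $1/(2S^*)$, we get $w\le Ce^{-L}$.

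Now count the steps in a cycle with no bad step, for a fixed small $\delta>0$.

- At most $C_\delta$ steps start above $\delta$.
- A step starting in $(1/L,\delta]$ multiplies the storage by at most $1-s/S^*$, where $s=\min_{0\le y\le\delta}S(x_j(y))$. There are at most $1+s^{-1}\ell(s,S^*)\log L$ such steps.
- A step starting from $y$ ends at a level at most $2bh\sqrt{Ly}\le(2b/S_*)L^{1/2}y^{3/2}$. It thus takes $z=(2b/S_*)^2Ly$ to at most $z^{3/2}$. Once $y\le1/L$, at most $C$ steps bring $z$ below $1/e$. At most $1+\log L/\log(3/2)$ further steps end the cycle.

The total is at most $C_\delta+\max_{0\le y\le\delta}F(x_j(y))\log L$. Take $\delta$ small and then $L$ large. By (23), the conditional mean number of steps in a cycle, bad cycles included, is at most $(\Pi F(\alpha_{\rho_j})+\gamma)\log L$. Proposition 5 gives $\Lambda\le(\kappa_D+C\gamma)\log L$. Together with (7), this shows that the lower limit in (20) is at least $1/\kappa_D$.

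*Lower bound.* Consider any scheduled policy with $w\le e^{-2L}$, and fix a cycle $j$. We define levels $y_0>y_1>\cdots$ from the flow alone, starting at $y_0=L^{-\beta}$. Call $l$ *active* if $x_j(y_l)\in M_\beta$ and $y_l\ge\exp(-L^{1-\beta})$. In that case, let $(h_l,y_{l+1})$ be given by (24) at $(x_j(y_l),y_l)$. Otherwise stop. The number $A_j$ of active indices is at most $C\log L$.

Choose $\beta$ so small that $[0,1-\gamma/2]\subset M_\beta$ and
$$\frac{1-2\beta}{\log\big(v_\beta/(v_\beta-S(x)-\beta)\big)}+\frac{1-\beta}{\log(3/2)}\ge F(x)-\gamma\qquad(0\le x\le1-\gamma). \tag{26}$$
Consider the event that $x_j(0)\le1-\gamma$ and $|x_j(y)-x_j(0)|\le L^{-\beta/3}$ for all $0\le y\le y_0$. By (23) and the boundedness of the density of $\Pi$, its conditional probability is at least $1-C\gamma$ for large $L$. On this event, the numbers of active indices in the two cases of (24), divided by $\log L$, converge uniformly to the two terms on the left of (26) at $x=x_j(0)$. Hence, for large $L$,
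$$\mathbb E[A_j\mid\mathcal G_{\rho_j}]\ge\big(\Pi F(\alpha_{\rho_j})-C\gamma\big)\log L. \tag{27}$$

Let $t_l$ be the stopping time at which $X_t-X_{\rho_j}$ reaches $1-y_l$. Let $\tau$ be the first visit strictly after $t_l$. Since the policy is scheduled, $\tau$ is $\mathcal G_{t_l}$-measurable. Call an active index $l$ *successful* if $\rho_{j+1}>t_l$ and $\tau<t_{l+1}$. Distinct successful indices give distinct visits in cycle $j$, all before time $\rho_j+1/S_*$.

Let $E_l\in\mathcal G_{t_l}$ be the event that $l$ is active and that either $\rho_{j+1}\le t_l$ or $\tau>t_l+h_l$. On $E_l$ we have $\mathbb E[w_j\mid\mathcal G_{t_l}]\ge e^{-L}$. Indeed, if $\rho_{j+1}\le t_l$, then $w_j\ge y_l$; otherwise the first bound of Proposition 6 applies. Therefore
$$\mathbb P(E_l\mid\mathcal G_{\rho_j})\le e^L\,\mathbb E[w_j\mid\mathcal G_{\rho_j}].$$
Outside $E_l$, an active index fails with conditional probability at most $1/L$, by the second bound of Proposition 6.

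Summing over indices and cycles, and using (27), we obtain
$$\mathbb EN_{T+1/S_*}\ge\log L\ \,\mathbb E\sum_{\rho_j<T}\Big(\Pi F(\alpha_{\rho_j})-C\gamma-\frac CL-Ce^Lw_j\Big).$$
Proposition 5 and $w\le e^{-2L}$ give $\Lambda\ge(\kappa_D-C_1\gamma)\log L$ for large $L$, with $C_1$ independent of $\gamma$.

Now take $\log L=\lambda/(\kappa_D-2C_1\gamma)$. Every scheduled policy with $\Lambda\le\lambda$ must then have $w>e^{-2L}$. By (7), $R(\lambda)\ge C^{-1}e^{-2L}$ for large $\lambda$. Since $R$ is nonincreasing, it is positive everywhere. Letting $\gamma\to0$ completes the proof. ∎

*Remark 4.* Suppose that each visit has a price $\varepsilon$ and there is no budget. The optimal excess is then $\inf_\lambda\{R(\lambda)+\varepsilon\lambda\}$. As $\varepsilon\to0$, it equals $\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ under the assumptions of Theorem 1. It equals $(\kappa_D+o(1))\,\varepsilon\log\log(1/\varepsilon)$ under those of Theorem 2.

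### 3.4 Related issues

We now show that exponential convergence for Markov chains requires both adaptive dates and a restriction on the costs.

#### 3.4.1 Exogenous observations

***Proposition 7***

*Assume (MC) and (H). For $\lambda\ge1$, the infimum of $\phi-u_\infty$ over exogenous policies with $\Lambda\le\lambda$ lies between $C^{-1}/\lambda$ and $C/\lambda$.*

**(Proof of Proposition 7)**

For the upper bound, observe periodically and refill when the storage is empty. Each depletion lasts at most $1/\lambda$, so $w\le S^*/\lambda$.

For the lower bound, divide time into blocks $[t_0,t_0+T_0)$ with $T_0=1+3/S^*$. Condition on $\mathcal G_{t_0}$, which determines the $n$ visit dates in the block. Fix a possible sequence of regimes that starts at $\alpha_{t_0}$, includes a rate below $S^*$, and ends at the rate $S^*$. Let $E$ be the event that the chain runs through this sequence during the first time unit and does not switch again in the block. Then $\mathbb P(E)\ge C^{-1}$.

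On $E$, the increment $X_{t_0+1}-X_{t_0}$ is a non-constant affine function of the switching times. These times have a bounded density on a bounded set. Hence, for each fixed $t\ge t_0+1$ in the block, $X_t-X_{t_0}$ has a density at most $C$ on $E$.

Suppose that $E$ occurs and that the waste $W'$ of the block is at most $\delta<1/S^*$. Then a replenishment occurs at some visit date $t\ge t_0+1$ in the block. By the mass balance, $X_t-X_{t_0}-Y_{t_0}$ is within $(1+S^*)\delta$ of one of boundedly many integers. Thus
$$\mathbb P(E,\ W'\le\delta)\le Cn\delta .$$
Taking $\delta$ to be a small multiple of $1/(n+1)$ gives $\mathbb E[W'\mid\mathcal G_{t_0}]\ge C^{-1}/(n+1)$. Averaging over the blocks and applying Jensen's inequality yields $w\ge C^{-1}/(1+\lambda)$. Both bounds now follow from (7). ∎

#### 3.4.2 Expensive replenishment

Never refilling costs $1$, so replenishment is worthwhile exactly when $u_\infty<1$.

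***Proposition 8***

*Assume (MC), $(c+d)S^*>1$ and $u_\infty<1$. Then $R(\lambda)\ge C^{-1}\lambda^{1-I}$ for $\lambda\ge1$.*

**(Proof of Proposition 8)**

Write $u=u_\infty$. Consider the policy that refills at depletion, except that it first waits for the next switch if the current rate is $S^*$. Its cycles have bounded mean length, and each reaches depletion at the rate $S^*$ with probability at least $C^{-1}$. It therefore spends a positive fraction of time depleted, always at that rate. By (6), $\Delta=(c+d)\bar S-u>0$.

It suffices to treat scheduled policies with $\phi\le u+\Delta/2$. For these, (6) gives
$$\liminf_{T\to\infty}\mathbb EZ_T/T\ge C^{-1}. \tag{28}$$

Let $V_i\le0$ be the infimum of $\mathbb E[K_\sigma-u\sigma]$ over all policies started from $(i,0)$ and all bounded stopping times $\sigma$. We first check that $V_i$ is finite. After $\sigma$, do nothing for at least one time unit, until the state is again $(i,0)$. This takes mean time and mean cost at most $C$. Repeating the whole procedure independently gives an ergodic cost of at least $u$. The renewal-reward theorem then gives $V_i\ge-C$.

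Put $\Gamma_t=K_t-ut+V_{\alpha_t}\chi_{\{Y_t=0\}}$. For every policy and all bounded stopping times $\sigma\le\sigma'$,
$$\mathbb E[\Gamma_{\sigma'}\mid\mathcal G_\sigma]\ge\Gamma_\sigma\quad\text{on }\{Y_\sigma=0\}. \tag{29}$$
To see this, follow the policy from $\sigma$ to $\sigma'$. If the state is then $(j,0)$, append a near-minimizer for $V_j$; otherwise stop. By the strong Markov property, the result is a competitor in the definition of $V_{\alpha_\sigma}$.

Apply (29) to doing nothing for a short time. This gives $a_i:=1-u+(QV)_i\ge0$ for all $i$. Since $\sum_ip_ia_i=1-u>0$, some $a_j$ is positive. That regime can be reached from any other in at most $I-1$ switches, so
$$\mathbb E^i\int_0^ha_{\alpha_t}\,\mathrm dt\ge C^{-1}h^I\qquad(0<h\le1). \tag{30}$$

Take a scheduled policy with $\Lambda\le\lambda$, add visits at the integer times, and let $T$ be an integer. The depleted part of step $n$ is a terminal subinterval, and its length $h_n$ is known when it begins. By Dynkin's formula and (30), $\Gamma$ increases over it by at least $C^{-1}h_n^I$ in conditional mean.

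From the end of such an interval to the start of the next, or to $T$, the mean increment of $\Gamma$ is nonnegative by (29). Before the first such interval it is at least $V_{\alpha_0}-(c+d)$, because a full storage can be obtained from an empty one at the cost $c+d$. Since $V\le0$, summation and Hölder's inequality give
$$\mathbb EK_T-uT+C\ge C^{-1}\,\mathbb E\sum_{\tau_n<T}h_n^I\ge C^{-1}\frac{(\mathbb EZ_T)^I}{(\mathbb EN_T+T)^{I-1}} .$$
Divide by $T$ and use (28). ∎

*Remark 5.* If $(c+d)S^*=1$, then (6) still gives $u_\infty=(c+d)\bar S$ and $\phi-u_\infty\le Cw$, so Proposition 3 gives exponential decay. Consequently, under (MC) with $u_\infty<1$, the excess $R(\lambda)$ decays at least exponentially if and only if $(c+d)S^*\le1$.

## 4. Examples

If every regime can switch directly to one of rate $S^*$, then (10) reduces to
$$\kappa=\tfrac12\sum_ip_i\,\ell(S_i,S^*).$$
For a river with only two regimes, of rates $S_1=0$ and $S_2=S^*$, Theorem 1 gives $R(\lambda)\asymp\exp(-2\lambda/(p_1S^*))$ under (H). Most visits then take place while no sediment moves, because transport could resume at any moment.

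The switching graph matters in addition to the stationary law. Take three equally likely regimes with rates $0,1,2$. If all switches are possible, then $\kappa=\frac13\big(1+\frac1{2\log2}\big)\approx0.574$. If only neighboring regimes communicate, then $\kappa=\frac13\big(\frac56+\frac1{2\log2}\big)\approx0.518$.

The parameter values in Section 4.3 of Yoshioka (2020) give $S^*\approx34$ per day and $(c+d)S^*\approx1.0$. That example lies close to the dividing line in Remark 5.

## 5. Conclusions

Under the low-cost condition, we determined how fast scheduled observation approaches complete information in ergodic sediment replenishment. For a Markov chain flow, the excess cost is of exact order $e^{-\lambda/\kappa}$, while the best exogenous schedule achieves only order $1/\lambda$. For the reflected diffusions in (DF), the excess is doubly exponentially small, with the exponent given in (20).

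Several cases remain open. The constants in (11) are not explicit, and we have not identified the exact rate when $(c+d)S^*\ge1$. Theorem 2 does not cover a transport rate that vanishes at low flows. Discounting, measurement errors and delayed execution are also outside the present results.
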